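\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\csk}{C_{\mathrm{SK}}}

\title{Perfect Secret Keys from Short XORs\\ for All Hypergraphical Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The perfect secret key scheme of Nitinawarat and Narayan for graphs uses public messages that XOR two source bits. The recent schemes of Mukherjee, Chatterjee and Sethi for certain $t$-uniform hypergraphs use messages that XOR $t$ source bits. We ask what key rate an arbitrary hypergraphical source supports when every message is an XOR of at most $w$ source bits and the parties have no other randomness.

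We give two answers. First, if all hyperedges have size at most $t$, then XORs of at most $t$ bits give a perfect key of $n\csk-O(1)$ bits at blocklength $n$. Here $\csk$ is the secret key capacity and the constant depends on the hypergraph. For every $t\ge2$ there is a $t$-uniform source on which shorter XORs lose rate. Second, with no bound on the hyperedge size, XORs of at most $w$ bits give a fraction $1-O(1/w)$ of capacity at large blocklengths, with an absolute implied constant. The order $1/w$ is optimal. In the worst case, two-bit XORs give an arbitrarily small fraction of capacity, while three-bit XORs give a positive constant fraction.
\end{abstract}

\section{Introduction}\label{sec:intro}

In multiparty secret key generation, $m$ parties observe correlated random variables and talk over a public channel in order to agree on a key that a listener cannot learn. The two-party problem goes back to \cite{Maurer,AC}. Csisz\'ar and Narayan \cite{CN} found the best key rate, the \emph{secret key capacity} $\csk$, for any number of parties, and Chan and Zheng \cite{CZ} expressed it as a minimum over partitions. A key is \emph{perfect} if it is recovered without error, is exactly uniform, and is exactly independent of the communication.

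In a \emph{hypergraphical source}, each hyperedge of a hypergraph carries independent fair bits, which are seen by the parties in that hyperedge. For graphs, Nitinawarat and Narayan \cite{NN} reach capacity with perfect keys by packing spanning trees. Mukherjee, Chatterjee and Sethi \cite{MCS} looked for similarly simple schemes on hypergraphs. They reach capacity on complete $t$-uniform hypergraphs by packing stars, and on some families of $3$-uniform hypergraphs by packing stars that project to cycles.

These schemes have a common feature besides packing. A message for a spanning tree is the XOR of two source bits, a message for a cycle is the XOR of three, and a message for a star of the complete $t$-uniform hypergraph is the XOR of $t$. Call the number of source bits in an XOR its \emph{weight}. In all three cases the weight equals the size of the hyperedges, whatever the number of parties. Is this a consequence of the symmetry of these examples, or does it hold for every hypergraph? And how much key is lost if the weight is much smaller than the hyperedges?

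Let $C_w$ be the supremum of the perfect key rates obtainable with messages of weight at most $w$. As in \cite{MCS}, the parties have no randomness other than the source. Our first result is that $C_t=\csk$ for every hypergraph whose hyperedges have size at most $t$ (Theorem~\ref{th:rank}). At blocklength $n$ the key falls short of $n\csk$ by a number of bits that depends on the hypergraph but not on $n$. The weight $t$ cannot be reduced, even for the complete $t$-uniform hypergraph on $t+1$ vertices (Proposition~\ref{prop:complete}).

Our second and main result does not involve the hyperedge size at all. There is an absolute constant $c$ such that, for all $w\ge2$,
\begin{equation}\label{eq:main}
1-\frac cw\;\le\;\inf\frac{C_w}{\csk}\;\le\;1-\frac1w ,
\end{equation}
where the infimum is over all hypergraphical sources of positive capacity (Theorem~\ref{th:uniform} and Corollary~\ref{cor:gamma}). Thus one fixed weight gives, say, $99\%$ of capacity on every hypergraph, at a blocklength that depends on the hypergraph. The infimum is zero for $w=2$ and positive for $w=3$. The main step is a combinatorial lemma (Lemma~\ref{lem:mu}), which tells each party how to sample its bits so that almost the full key rate crosses every cut.

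Linear communication of unrestricted weight is known to reach capacity with perfect keys for every hypergraphical source \cite{Chan}; see also \cite{CH}. The closest bound on weight that we know is due to Li and Gastpar \cite{LG}, in the language of cooperative data exchange. Over a large field, they give optimal schemes whose messages combine $\ell+1$ symbols, where $\ell$ corresponds to the key length in symbols. That bound grows with the capacity, even for graphs. The explicit schemes of Han et al.\ \cite{Han} use XORs along simplicial cycles and apply to special classes of hypergraphs. For one sender and $r$ receivers, Sung et al.\ \cite{Sung} show that, over a field of size at least $r$, some combination of $r$ packets is new to all receivers that are still missing data. Our proof of Theorem~\ref{th:rank} combines a binary form of this observation with the tight set argument in Lov\'asz's proof \cite{Lovasz} of Edmonds' branching theorem.

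The scheme behind \eqref{eq:main} can be viewed as a sparse form of random linear network coding on a directed hypergraph \cite{Lun}. As in Raptor codes \cite{Raptor}, it is supported by a precode, for which we use Gallager's ensemble \cite{Gallager}. The new difficulty is to keep the loss from accumulating over many parties and over cycles. Our two converses are short. They use the count behind the rate bound for locally repairable codes \cite{GHSY} and the standard example separating routing from network coding \cite{Jaggi}.

Section~\ref{sec:prelim} fixes the model and records two basic lemmas. Section~\ref{sec:rank} treats hyperedges of bounded size, and Section~\ref{sec:uniform} treats arbitrary hypergraphs. Section~\ref{sec:conc} lists what remains open. The Appendices contain the proofs omitted from the main text.

\section{Technical preliminaries}\label{sec:prelim}

\subsection{Hypergraphical sources and communication of bounded weight}

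Let $\cH=(\cM,\cE)$ be a hypergraph on $\cM=\{1,\dots,m\}$, $m\ge2$. Hyperedges are nonempty, and repeated hyperedges count as distinct elements of $\cE$. The \emph{rank} of $\cH$ is the largest size of a hyperedge. For $U\subseteq\cM$, let $\cE_U$ be the set of hyperedges that meet $U$, and write $\cE_i$ for $\cE_{\{i\}}$. For $T\subseteq\cE$ write $T^c=\cE\setminus T$. Logarithms have base $2$, and linear algebra is over $\F$.

At blocklength $n$, each hyperedge $e$ carries bits $\xi_{e(1)},\dots,\xi_{e(n)}$. All $n|\cE|$ bits are independent and uniform, and party $i$ sees the bits of the hyperedges in $\cE_i$. A \emph{perfect secret key} is a uniform random variable that is independent of the public messages and that every party can compute, with probability one, from its own bits and the messages. Its \emph{length} is the logarithm of its alphabet size. By \cite{CN,CZ}, this length is at most $n\csk$, where
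\begin{equation}\label{eq:cap}
\csk=\min_{P}\frac{\sum_{U\in P}|\cE_U|-|\cE|}{|P|-1}
\end{equation}
and $P$ ranges over the partitions of $\cM$ into at least two parts.

\begin{definition}
A \emph{communication of weight at most $w$} is a fixed list of messages, each of which is the XOR of at most $w$ source bits seen by its sender. Let $L_w(n)$ be the largest length of a perfect secret key obtainable with such a communication at blocklength $n$, and let $C_w=\sup_n L_w(n)/n$.
\end{definition}

Only the messages are restricted. The maps that compute the key are arbitrary. For a given communication, the best key length is a difference of dimensions.

\begin{lemma}\label{lem:key}
Fix a communication consisting of XORs. Let $V\subseteq\F^{n|\cE|}$ be the space of source realizations on which all messages vanish. Let $V_i$ be the subspace of $V$ on which the bits of party $i$ also vanish. Then the largest length of a perfect secret key for this communication is $\dim V-\dim(V_1+\dots+V_m)$.
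\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:prelim}.
\end{IEEEproof}

\subsection{Orienting the hypergraph}\label{sec:orient}

Our achievability results are trivial if $\csk=0$. Otherwise \eqref{eq:cap} gives $\csk=k/q$ for positive integers $k$ and $q$. Repeating every hyperedge $q$ times produces a hypergraph of the same rank and of capacity $k$. Its source at blocklength $n$ is the original source at blocklength $qn$. Since $L_w$ is nondecreasing, it suffices to prove Theorems~\ref{th:rank} and~\ref{th:uniform} when $\csk$ is a positive integer $k$.

In that case we use the following form of the orientation theorem of Frank, Kir\'aly and Kir\'aly \cite{FKK}. We include a proof for completeness.

\begin{lemma}\label{lem:orient}
Let $\csk=k$ be a positive integer. There are a set $S\subseteq\cE_1$ of $k$ hyperedges and a \emph{tail} $\tau(e)\in e$ for each $e\in\cE\setminus S$ with the following property. Say that $e$ \emph{enters} $U\subseteq\cM$ if $e$ meets $U$ and either $e\in S$ or $\tau(e)\notin U$. Then every nonempty $U\subseteq\cM$ is entered by at least $k$ hyperedges. In particular, $|\cE_i|\ge k$ for all $i$.
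\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:prelim}.
\end{IEEEproof}

The hyperedges in $S$ will supply fresh randomness. Every other hyperedge will serve its tail as a one-time pad.

\section{XORs of $t$ bits for hypergraphs of rank $t$}\label{sec:rank}

We build the communication greedily, one message at a time. The tail of a hyperedge $e$ must pass on a bit that is new to as many as $|e|-1$ groups of parties at once, and one summand per group will be enough. The obstacle is that the tail may know nothing new to one of the groups. We avoid this by giving each party an initial stock of $B$ bits, and by requiring each set $U$ of parties to keep a surplus of $B|U|$ bits throughout.

\begin{theorem}\label{th:rank}
Let $\cH$ have rank at most $t$. There is a constant $b$, depending only on $\cH$, such that $L_t(n)\ge n\csk-b$ for all $n$. In particular, $C_t=\csk$.
\end{theorem}

\begin{IEEEproof}
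Assume that $\csk=k$ is a positive integer and take $S$ and $\tau$ from Lemma~\ref{lem:orient}. Put $B=|\cE|+t$. We prove the bound with $b=mB(k+m)$, so we may assume $n=J+mB$ with $J\ge1$. From the last $mB$ copies of the hyperedges, give each party a stock of $B$ bits that it sees, the stocks being disjoint. Let $\Phi$ consist of the stock bits and the bits $\xi_{e(j)}$ with $e\in S$ and $j\le J$. Thus $|\Phi|=mB+Jk$. Write $\xi_\Phi$ for the vector of these bits.

The scheme has $J$ rounds. In round $j$ we process the bits $\xi_{e(j)}$, $e\in\cE$, in any order. Every stock bit and every processed bit gets a \emph{label} $a\in\F^{\Phi}$, such that the bit equals $\langle a,\xi_\Phi\rangle$ plus a known sum of messages. The bits in $\Phi$ are labelled by the corresponding unit vectors and need no message. The \emph{list} of party $i$ consists of its own stock and the processed bits that it sees. To process $\xi_{e(j)}$ with $e\notin S$, the party $\tau(e)$ selects at most $|e|-1$ bits from its list and announces their XOR with $\xi_{e(j)}$. The label of $\xi_{e(j)}$ is the sum of the selected labels.

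At any moment, let $W_U$ be the span of the labels on the lists of the parties in $U$. Let $\delta(U)$ be the number of hyperedges that enter $U$ and are not yet processed in the current round. Put
\[
f(U)=\dim W_U+\delta(U)-B|U| .
\]
The indicator that $e$ enters $U$ is $\mathbf 1\{e\cap U\ne\emptyset\}$, minus $\mathbf 1\{\tau(e)\in U\}$ when $e\notin S$. Hence $\delta$ is submodular, and so is $f$. We will make the selections so that, throughout round $j$,
\begin{equation}\label{eq:inv}
f(U)\ge jk\qquad\text{for all nonempty }U\subseteq\cM .
\end{equation}
This holds at the start of round $1$, where $\dim W_U=B|U|$ and $\delta(U)\ge k$. It carries over from the end of a round to the start of the next, because $\delta(U)$ then jumps from $0$ to at least $k$. Processing a hyperedge of $S$ leaves $f$ unchanged, since its label is a new unit vector.

Now let $e\notin S$ and $u=\tau(e)$. Call a nonempty set $U$ \emph{tight} if $f(U)=jk$. Processing $e$ can lower $f(U)$ only if $e$ enters $U$, and then by at most one. It therefore suffices to choose the new label outside $W_U$ for every tight set $U$ entered by $e$.

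By submodularity and \eqref{eq:inv}, the union of two intersecting tight sets is tight. For each $v\in e\setminus\{u\}$ that lies in some tight set avoiding $u$, let $U_v$ be the union of all such sets. Then $U_v$ is tight, and every tight set entered by $e$ is contained in some $U_v$. From $f(U_v\cup\{u\})\ge f(U_v)$ we get
\[
\dim W_{U_v\cup\{u\}}-\dim W_{U_v}\ge B-|\cE|=t .
\]
So the list of $u$ contains $t$ bits whose labels are distinct modulo $W_{U_v}$. Select one of these uniformly at random, independently for each $v$, and let $a$ be the sum of the selected labels. Conditioning on the other selections shows that $\Pr(a\in W_{U_v})\le1/t$. There are at most $t-1$ sets $U_v$, so some outcome avoids all the spaces $W_{U_v}$. We fix this outcome, and \eqref{eq:inv} is preserved.

After round $J$, \eqref{eq:inv} gives $\dim W_{\{i\}}\ge Jk+B$ for each $i$. Each $W_{\{i\}}$ thus has codimension at most $mB$ in $\F^\Phi$, and $W=\bigcap_iW_{\{i\}}$ has dimension at least $Jk-m^2B=nk-b$. Every party can compute $\langle a,\xi_\Phi\rangle$ for all $a\in W$. Take these bits, for $a$ in a basis of $W$, as the key. Each message contains a bit outside $\Phi$ that occurs in no earlier message. Hence the messages are independent of $\xi_\Phi$, and the key is perfect.
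\end{IEEEproof}

In particular, the three-bit XORs used for cycles in \cite{MCS} approach capacity on every $3$-uniform hypergraph. We next show that the weight in Theorem~\ref{th:rank} is optimal. Let $K_{t+1,t}$ be the complete $t$-uniform hypergraph on $t+1$ vertices.

\begin{proposition}\label{prop:complete}
Let $t\ge2$ and $1\le w\le t$. The source on $K_{t+1,t}$ satisfies
\[
C_w=(t+1)\Big(1-\frac1w\Big)\qquad\text{and}\qquad \csk=(t+1)\Big(1-\frac1t\Big).
\]
\end{proposition}

\begin{IEEEproof}
Consider a communication of weight at most $w$. Discard messages until the remaining $r$ are linearly independent, without changing $V$. Suppose that they involve $s$ distinct bits, so that $s\le wr$. Every bit is unseen by some party, so the unit vector of each uninvolved bit lies in some $V_i$. By Lemma~\ref{lem:key}, the key length is at most
\[
(n|\cE|-r)-(n|\cE|-s)\le s\Big(1-\frac1w\Big)\le n(t+1)\Big(1-\frac1w\Big).
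\]

For achievability, take $n=w$ and order the hyperedges cyclically. Split the bits into $t+1$ groups, each containing one bit from each of $w$ consecutive hyperedges. Any $w\le t$ hyperedges have a common party, which announces the XOR of the group. Each party misses at most one bit of each group, so all $V_i$ are zero. The key has $(t+1)(w-1)$ bits. Finally, $\csk\ge C_t$, and the partition into singletons in \eqref{eq:cap} gives the matching upper bound.
\end{IEEEproof}

\section{XORs of $w$ bits for hypergraphs of arbitrary rank}\label{sec:uniform}

We now let the hyperedges be arbitrarily large compared with the weight.

\begin{theorem}\label{th:uniform}
There is an absolute constant $c$ such that $C_w\ge(1-c/w)\,\csk$ for every hypergraphical source and every $w\ge1$.
\end{theorem}

Until the end of its proof, $\csk=k$ is a positive integer and $S,\tau$ are as in Lemma~\ref{lem:orient}. The tails will now pick their summands at random, but they cannot do so uniformly. For example, join party $1$ to each of $k$ other parties by an edge, and let each of those parties be the tail of one hyperedge consisting of all $k$ of them. If they sample uniformly from their bits and $k\gg w$, then most of the bits of party $1$ are never sampled.

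\subsection{Choosing the sampling distributions}

We need, for each $e\notin S$, a distribution on the hyperedges seen by $\tau(e)$. The aim is that in every set $T$ of at least $k$ hyperedges, nearly $k$ members either belong to $S$ or sample substantially from outside $T$. We first do this at a single scale $\epsilon$. Let $u_e$ be the uniform distribution on $\cE_{\tau(e)}$.

\begin{lemma}\label{lem:nu}
Let $0<\epsilon<1/2$. There are distributions $\nu_e$ on $\cE_{\tau(e)}$, $e\notin S$, such that
\[
G(\nu,T):=|T\cap S|+\sum_{e\in T\setminus S}\min\Big\{1,\ \frac{u_e(T^c)}{\epsilon}+\nu_e(T^c)\Big\}\ \ge\ (1-2\epsilon)k
\]
for every $T$ in the family $\cT=\{T\subseteq\cE:|T|\ge(1-2\epsilon)k\}$.
\end{lemma}

\begin{IEEEproof}
We dualize and then uncross, in the manner of Edmonds and Giles \cite{EG}. As a function of $T$, the minimum in the summand for $e$ is nonnegative, nonincreasing and submodular. Multiplying such a function by $\mathbf 1\{e\in T\}$ preserves submodularity. Indeed, if $e$ lies in exactly one of two sets, the required inequality is monotonicity, and the other cases are immediate. Thus $G(\nu,\cdot)$ is submodular.

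Also, $G(\cdot,T)$ is continuous and concave on a product of simplices. By the minimax theorem,
\[
\max_\nu\min_{T\in\cT}G(\nu,T)=\min_\lambda\max_\nu\sum_{T\in\cT}\lambda_T\,G(\nu,T),
\]
where $\lambda$ ranges over the distributions on $\cT$. Among the minimizers $\lambda$, choose one that maximizes $\sum_T\lambda_T|T|^2$.

Any two sets $T,T'$ in the support of $\lambda$ with $T\cap T'\in\cT$ are nested. Otherwise we could move equal small masses from $T$ and $T'$ to $T\cap T'$ and $T\cup T'$. By submodularity this gives another minimizer, and it strictly increases $\sum_T\lambda_T|T|^2$.

It remains to find one $\nu$ with $G(\nu,T)\ge(1-2\epsilon)k$ on the support of $\lambda$. Fix $e\notin S$ and consider the support sets $T$ with $0<u_e(T^c)<\epsilon$. Any two of them share at least $(1-2\epsilon)|\cE_{\tau(e)}|\ge(1-2\epsilon)k$ hyperedges, so they form a chain. Let $\nu_e$ be the point mass at a member of $\cE_{\tau(e)}$ outside the largest set of this chain. If the chain is empty, choose $\nu_e$ arbitrarily.

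Let $T$ be in the support. By our choice, a hyperedge $e\in T$ contributes $1$ to $G(\nu,T)$ whenever $e\in S$ or $\cE_{\tau(e)}\not\subseteq T$. Put $U=\{i:\cE_i\subseteq T\}$. If $U$ is empty, then every member of $T$ contributes $1$, and $G(\nu,T)=|T|\ge(1-2\epsilon)k$. Otherwise at least $k$ hyperedges enter $U$. Each of them lies in $T$ and contributes $1$, so $G(\nu,T)\ge k$.
\end{IEEEproof}

Mixing these distributions over dyadic values of $\epsilon$ handles all scales at once.

\begin{lemma}\label{lem:mu}
There are distributions $\mu_e$ on $\cE_{\tau(e)}$, $e\notin S$, such that for every $\sigma>0$ and every $T\subseteq\cE$ with $|T|\ge k$,
\[
\sum_{e\in T\setminus S}\Big(1-\exp\big(-\mu_e(T^c)/\sigma\big)\Big)\ \ge\ |S\setminus T|-16\sigma k .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:uniform}.
\end{IEEEproof}

\subsection{The communication scheme}

Let $d\ge17$ be odd, let $n$ be a multiple of $d$, and put $N=kn$. Let $A$ be a positive integer, which will be an absolute constant. We draw a communication as follows, with all choices independent. The randomness is used only to design the scheme.
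\begin{enumerate}
\item For each $e\notin S$ and each $j\le n$, draw $d$ bits uniformly, with replacement, from the $n$ bits of $e$. Draw $d$ further bits, each by picking a hyperedge according to $\mu_e$ and then one of its $n$ bits uniformly. Keep each of the $2d$ draws with probability $1/2$. Party $\tau(e)$ announces the XOR of $\xi_{e(j)}$ and the kept draws.
\item Repeat the following $A$ times. Partition the $N$ bits of $S$ uniformly at random into groups of size $d$. Party $1$ announces the XOR of each group.
\end{enumerate}
The weight is at most $2d+1$. In view of Lemma~\ref{lem:key}, we estimate the expected size of $V_i$.

The \emph{profile} $y$ of a word $x\in\F^{n|\cE|}$ records the fraction $y_e$ of ones among the bits of each hyperedge $e$. Put $Y=\frac1k\sum_{e\in S}y_e$, and for $e\notin S$ put
\begin{equation}\label{eq:p}
z_e=\sum_{e'}\mu_e(e')\,y_{e'},\qquad p_e=\frac{1-(1-y_e)^d(1-z_e)^d}{2}.
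\end{equation}
On the word $x$, the XOR of the kept draws in a message for $e$ equals $1$ with probability $p_e$. So all $n$ messages for $e$ vanish with probability $p_e^{ny_e}(1-p_e)^{n(1-y_e)}$. Let $Q(Y)$ be the probability that all messages of one partition in step 2 vanish on $x$. It depends on $x$ only through $Y$.

Write $h$ for the binary entropy and $D(\cdot\|\cdot)$ for the binary relative entropy. At most $2^{n\sum_eh(y_e)}$ words have profile $y$. Therefore
\begin{equation}\label{eq:moment}
\mathbb E|V_i|\le\sum_y 2^{n\Gamma(y)}Q(Y)^A,\qquad \Gamma(y):=\sum_{e\in S}h(y_e)-\sum_{e\notin S}D(y_e\|p_e),
\end{equation}
where the first sum is over the profiles that vanish on $\cE_i$. The next two lemmas bound the two factors in terms of the function
\[
\varphi(s)=\begin{cases}s\log(1/s),&0\le s\le1/9,\\ 1,&s>1/9,\end{cases}
\]
with $\varphi(0)=0$. The first follows by applying Lemma~\ref{lem:mu} to the level sets of $y$. The second is a standard type of estimate for Gallager's ensemble.

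\begin{lemma}\label{lem:gamma}
There is an absolute constant $c_0$ such that $\Gamma(y)\le c_0\frac kd\varphi(dY)$ for every $y\in[0,1]^{\cE}$ that vanishes on at least $k$ hyperedges.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:uniform}.
\end{IEEEproof}

\begin{lemma}\label{lem:Q}
For every $Y\in\{0,1/N,\dots,1\}$ we have $Q(Y)\le(N+1)\,2^{-N\varphi(dY)/(8d)}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:uniform}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:uniform}]
Take $A=\lceil8c_0\rceil$. Since $|\cE_i|\ge k$, Lemmas~\ref{lem:gamma} and~\ref{lem:Q} bound every term in \eqref{eq:moment} by $(N+1)^A$. There are at most $(n+1)^{|\cE|}$ profiles. Hence some outcome of the random choices satisfies
\[
\sum_{i\in\cM}|V_i|\le m(n+1)^{|\cE|}(N+1)^A .
\]
For this outcome $\sum_i\dim V_i=O(\log n)$, with a constant depending on $\cH$. There are $n(|\cE|-k)+AN/d$ messages, so $\dim V\ge kn(1-A/d)$. By Lemma~\ref{lem:key}, there is a perfect key of length at least $kn(1-A/d)-O(\log n)$. Letting $n$ grow gives $C_{2d+1}\ge(1-A/d)k$.

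For $w\ge35$, let $d$ be the largest odd integer with $2d+1\le w$. Then $d\ge17$ and $d\ge w/3$. The theorem follows with $c=\max\{35,3A\}$, the claim being trivial for $w<35$.
\end{IEEEproof}

\subsection{The worst-case fraction of capacity}

A long XOR can be cut into XORs of three bits if spare source bits are used to mask the partial sums.

\begin{lemma}\label{lem:three}
Every hypergraphical source satisfies $C_3\ge C_w/(w-2)$ for all $w\ge3$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:uniform}.
\end{IEEEproof}

\begin{corollary}\label{cor:gamma}
Let $\gamma_w$ be the infimum of $C_w/\csk$ over all hypergraphical sources with $\csk>0$. Then $1-c/w\le\gamma_w\le1-1/w$ for all $w\ge2$. Moreover, $\gamma_2=0$ and $\gamma_3>0$.
\end{corollary}

\begin{IEEEproof}
The lower bound is Theorem~\ref{th:uniform}. The upper bound follows from Proposition~\ref{prop:complete} as $t\to\infty$. Applying Lemma~\ref{lem:three} with $w=\lceil2c\rceil$ gives $\gamma_3\ge1/(4c)$.

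For $w=2$, take a star with $2k$ hyperedges. One party lies in all of them, and for each set of $k$ hyperedges there is a party that lies in exactly those. In \eqref{eq:cap}, the part containing the first party contributes $|\cE|$ and every other part contributes at least $k$. So $\csk\ge k$.

A communication of weight at most two defines a graph on the bits, with an edge for each message of weight two. The space $V$ has a basis consisting of indicator vectors of components of this graph. A component with at most $k$ bits is entirely unseen by some party $i$, so its indicator, if it is in $V$, lies in $V_i$. By Lemma~\ref{lem:key}, the key length is at most the number of components with more than $k$ bits, which is less than $2n$. Thus $C_2/\csk\le2/k$, and $k$ is arbitrary.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

The match between message weight and hyperedge size in the schemes of \cite{NN,MCS} reflects a general fact. Weight $t$ is enough to approach capacity on every hypergraph of rank $t$, and no smaller weight has this property. If a fraction $\epsilon$ of capacity may be lost, then weight of order $1/\epsilon$ is enough for all hypergraphs, and this order is necessary.

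Three questions remain. Theorem~\ref{th:rank} loses a bounded number of bits, whereas the schemes of \cite{MCS} meet capacity exactly on their families. We do not know whether weight $t$ always allows exact equality at some blocklength. Our constants are not optimized, and the value of $\gamma_3$ and the asymptotics of $w(1-\gamma_w)$ are open. Finally, Theorem~\ref{th:uniform} is an existence result, and an explicit scheme with a short blocklength would be of interest.

\appendices

\section{Omitted proofs of Section~\ref{sec:prelim}}\label{app:prelim}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:key}]
Let $Z=V_1+\dots+V_m$ and $\ell=\dim V-\dim Z$. Choose a linear map $\kappa:\F^{n|\cE|}\to\F^\ell$ that vanishes on $Z$ and maps $V$ onto $\F^\ell$. Two realizations with the same messages and the same bits at party $i$ differ by an element of $V_i$. Hence every party can compute $\kappa$. Given the messages, the source is uniform on a coset of $V$, so $\kappa$ is uniform. Thus $\kappa$ is a perfect key of length $\ell$.

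Conversely, every realization has positive probability. So a perfect key is a function of the source that is invariant under translation by each $V_i$, and hence by $Z$. It takes at most $2^\ell$ values on a coset of $V$. Being uniform and independent of the messages, it takes all of its values on each such coset.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:orient}]
The partition $\{\{i\},\cM\setminus\{i\}\}$ in \eqref{eq:cap} shows that $|\cE_i|\ge k$. Let $S$ be any $k$ hyperedges of $\cE_1$. Write $r(U)=\sum_{i\in U}r_i$, and choose a coordinatewise maximal vector $r$ of nonnegative integers subject to
\[
r(U)\le|\cE_U|-k\qquad\text{for all nonempty }U\subseteq\cM .
\]
The zero vector is feasible, so such an $r$ exists. By maximality, every party lies in a set for which equality holds. Since $U\mapsto|\cE_U|$ is submodular, equality for two intersecting sets implies equality for their union. The maximal sets with equality therefore form a partition $P$, and
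\[
r(\cM)=\sum_{U\in P}|\cE_U|-k|P|\ge|\cE|-k .
\]
The inequality follows from \eqref{eq:cap} if $|P|\ge2$, and is trivial if $|P|=1$. Thus $r(\cM)=|\cE\setminus S|$.

We have $r(U)\le|\cE_U\setminus S|$ for all $U$. By Hall's theorem, we can assign to each party $i$ exactly $r_i$ hyperedges of $\cE_i\setminus S$, with no hyperedge assigned twice. This uses all of $\cE\setminus S$ and defines $\tau$. The number of hyperedges entering a nonempty set $U$ is then $|\cE_U|-r(U)\ge k$.
\end{IEEEproof}

\section{Omitted proofs of Section~\ref{sec:uniform}}\label{app:uniform}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:mu}]
For $j\ge2$, let $\nu^{(j)}$ be given by Lemma~\ref{lem:nu} with $\epsilon=2^{-j}$. Define the probability distributions
\[
\mu_e=\tfrac12u_e+\sum_{j\ge2}2^{-j}\nu_e^{(j)} .
\]
Let $|T|\ge k$. We claim that for every $\eta>0$,
\begin{equation}\label{eq:eta}
\sum_{e\in T\setminus S}\min\{1,\mu_e(T^c)/\eta\}\ge|S\setminus T|-8\eta k .
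\end{equation}
If $\eta>1/8$, the right side is negative. Otherwise choose $j\ge2$ such that $\epsilon=2^{-j}$ satisfies $2\eta\le\epsilon<4\eta$. Then $\mu_e/\eta\ge2\mu_e/\epsilon\ge u_e/\epsilon+\nu_e^{(j)}$. By Lemma~\ref{lem:nu}, the left side of \eqref{eq:eta} is at least $(1-2\epsilon)k-|T\cap S|$, and the claim follows.

The function $\sigma^{-2}\eta\exp(-\eta/\sigma)$ is a probability density on $\eta>0$ with mean $2\sigma$. For $s\ge0$ it satisfies
\[
\int_0^\infty\min\{1,s/\eta\}\,\sigma^{-2}\eta\exp(-\eta/\sigma)\,\mathrm d\eta=1-\exp(-s/\sigma).
\]
Averaging \eqref{eq:eta} against this density proves the lemma.
\end{IEEEproof}

For Lemma~\ref{lem:gamma} we need an elementary inequality. Let $\alpha_0\in(0,1/2)$ be defined by $h(\alpha_0)=1/4$. Evaluating $h$ shows that $1/32<\alpha_0<1/16$.

\begin{lemma}\label{lem:point}
Let $d\ge16$, $0\le y<\alpha_0$ and $0\le z\le1$. Put $p=\frac12\big(1-(1-y)^d(1-z)^d\big)$ and $g=1-4h(y)>0$. Then
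\[
D(y\|p)\ge g\Big(1-\exp\Big(-\frac{dz}{32g}\Big)\Big).
\]
\end{lemma}

\begin{IEEEproof}
Denote the right side by $R$.

\textbf{Case I:} $dz\le3$. Since $y<1/16$, we have $2p\ge1-\exp(-16y)\ge8y$, so $y\le p/4$. (This is where the draws from the bits of $e$ itself are used.) Also $2p\ge1-\exp(-dz)\ge dz/(1+dz)\ge dz/4$. Relative entropy is at least the squared Hellinger distance, so
\[
D(y\|p)\ge(\sqrt p-\sqrt y)^2\ge\frac p4\ge\frac{dz}{32}\ge R .
\]

\textbf{Case II:} $dz>3$. Since $p\le1/2$ and $1-p\le\frac12(1+\exp(-dz))$,
\[
D(y\|p)\ge\log\frac1{1-p}-h(y)\ge1-h(y)-2\exp(-dz).
\]
If $g\le1/2$, this exceeds $3/4-2\exp(-3)>1/2\ge R$. If $g>1/2$, then
\[
R\le g-\tfrac12\exp(-dz/16)\le1-h(y)-2\exp(-dz),
\]
because $\exp(15dz/16)\ge4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gamma}]
For $0<\alpha\le\alpha_0$ put $\rho(\alpha)=4h'(\alpha)=4\log\frac{1-\alpha}{\alpha}$. This function is positive and decreasing, and its integral from $y$ to $\alpha_0$ is $1-4h(y)$. For $\alpha\ge0$ let $T_\alpha=\{e:y_e\le\alpha\}$. By hypothesis $|T_\alpha|\ge k$. We also have
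\begin{equation}\label{eq:layers}
\int_0^1\mu_e(T_\alpha^c)\,\mathrm d\alpha=z_e,\qquad\int_0^1|S\setminus T_\alpha|\,\mathrm d\alpha=kY .
\end{equation}

For $e\in S$, the integral of $\rho$ from $0$ to $\min\{y_e,\alpha_0\}$ is either $4h(y_e)$ or $1$, and so is at least $h(y_e)$. Summing over $S$ gives
\begin{equation}\label{eq:gain}
\sum_{e\in S}h(y_e)\le\int_0^{\alpha_0}\rho(\alpha)\,|S\setminus T_\alpha|\,\mathrm d\alpha .
\end{equation}

Next put $\sigma(\alpha)=32\rho(\alpha)/d$. Let $e\notin S$ satisfy $y_e<\alpha_0$, and let $g=1-4h(y_e)$. Then $\rho/g$ is a probability density on $(y_e,\alpha_0)$. By Jensen's inequality, \eqref{eq:layers} and Lemma~\ref{lem:point},
\[
\int_{y_e}^{\alpha_0}\rho(\alpha)\Big(1-\exp\Big(-\frac{\mu_e(T_\alpha^c)}{\sigma(\alpha)}\Big)\Big)\mathrm d\alpha
\le g\Big(1-\exp\Big(-\frac{dz_e}{32g}\Big)\Big)\le D(y_e\|p_e).
\]
Sum this over all such $e$, and use $D\ge0$ for the other hyperedges outside $S$. At a level $\alpha<\alpha_0$, the hyperedges that contribute are those in $T_\alpha\setminus S$. Lemma~\ref{lem:mu}, applied with $T=T_\alpha$ and $\sigma=\sigma(\alpha)$, therefore gives
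\[
\sum_{e\notin S}D(y_e\|p_e)\ge\int_0^{\alpha_0}\rho(\alpha)\max\Big\{0,\ |S\setminus T_\alpha|-\frac{512k\rho(\alpha)}{d}\Big\}\mathrm d\alpha .
\]
Subtracting this from \eqref{eq:gain}, we obtain
\begin{equation}\label{eq:net}
\Gamma(y)\le\int_0^{\alpha_0}\rho(\alpha)\min\Big\{|S\setminus T_\alpha|,\ \frac{512k\rho(\alpha)}{d}\Big\}\mathrm d\alpha .
\end{equation}

Since $\rho(\alpha)\le4\log(1/\alpha)$, there is an absolute constant $c_1$ such that $512\int_0^a\rho(\alpha)^2\,\mathrm d\alpha\le c_1\sqrt a$ for all $0<a\le\alpha_0$. Put $s=dY$. If $s>1/9$, use the second term of the minimum in \eqref{eq:net} throughout, which gives $\Gamma(y)\le c_1k/d$. If $s=0$, then $\Gamma(y)\le0$.

Finally, let $0<s\le1/9$, so that $s^2<\alpha_0$. Use the second term of the minimum for $\alpha\le s^2$ and the first term for $\alpha>s^2$. By \eqref{eq:layers},
\[
\Gamma(y)\le\frac{c_1ks}{d}+\rho(s^2)\,kY\le(c_1+8)\,\frac kd\,s\log\frac1s .
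\]
The lemma holds with $c_0=c_1+8$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:Q}]
We may fix the partition and instead choose a uniformly random word of length $N$ with $r=NY$ ones. Then $Q(Y)$ is the probability that every group has even parity. Put $s=dY$. The case $s=0$ is trivial.

\textbf{Case I:} $0<s\le1/9$. The number of words with $r$ ones and even parity in every group is the coefficient of $\theta^r$ in $\big(\sum_{j\text{ even}}\binom dj\theta^j\big)^{N/d}$. For every $\theta>0$, this coefficient is at most
\[
\theta^{-r}\cosh(d\theta)^{N/d}\le\theta^{-r}\exp(Nd\theta^2/2).
\]
Take $\theta=\sqrt{Y/d}$ and divide by $\binom Nr\ge Y^{-r}$. This gives $Q(Y)\le\exp(r/2)\,s^{r/2}\le s^{r/4}$, because $s\le1/9<\exp(-2)$. Since $r=Ns/d$, we get $Q(Y)\le2^{-N\varphi(s)/(4d)}$.

\textbf{Case II:} $s>1/9$. Consider $N$ independent bits, each equal to one with probability $Y$. The most likely number of ones is $r$, so it has probability at least $1/(N+1)$. Conditioned on this number, the word is uniform. Hence
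\[
Q(Y)\le(N+1)\Big(\frac{1+(1-2Y)^d}{2}\Big)^{N/d}.
\]
For $Y\le1/2$ we have $(1-2Y)^d\le\exp(-2/9)$. For $Y>1/2$ the same bound holds because $d$ is odd. The claim follows from $\frac12(1+\exp(-2/9))<0.91<2^{-1/8}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:three}]
Take a perfect key obtained at blocklength $n$ with weight at most $w$. We may assume that the messages are linearly independent. A nonzero maximal minor of their matrix then matches each message to a distinct bit occurring in it. Pass to blocklength $(w-2)n$, and give each old bit its own $w-3$ new bits on the same hyperedge. Each message now owns $w-3$ new bits, all seen by its sender.

Replace each message $x_1\oplus\dots\oplus x_s$ with $4\le s\le w$ by the $s-2$ messages
\[
x_1\oplus x_2\oplus r_1,\quad r_1\oplus x_3\oplus r_2,\quad\dots,\quad r_{s-3}\oplus x_{s-1}\oplus x_s ,
\]
where $r_1,\dots,r_{s-3}$ are among its new bits. The first $s-3$ of these messages, taken over all replacements together, are uniform and independent of the old bits. Given them, the last message of each replacement is equivalent to the original message. So the old key is still recoverable and still independent of the communication. Hence $L_3((w-2)n)\ge L_w(n)$.
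\end{IEEEproof}

\end{document}
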